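\documentclass[11pt]{article}

\usepackage{times}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\lar}{\leftarrow}
\newcommand{\GL}{\mathit{GL}}
\newcommand{\CCGL}{\mathit{CCGL}}
\newcommand{\cc}{\mathit{CC}}
\newcommand{\at}{\mathit{At}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\lfloor n/2\rfloor}
\newcommand{\hi}{\lceil n/2\rceil}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{The Number of Clauses Needed to Represent\\ a Gelfond-Lifschitz Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marek and Remmel showed that every lower-half continuous antimonotone operator
is the Gelfond-Lifschitz operator of a purely negative program. We determine how
many clauses can be saved by using positive body atoms, when there are $n$ atoms
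and no auxiliary ones. In the worst case the saving is asymptotically
negligible: some operators need $(1-o(1))\,n\binom{n}{\lo}$ clauses. For almost
all antimonotone operators, however, the shortest purely negative program has
$\Theta(2^n\sqrt n)$ clauses, while the shortest normal program has
$\Theta(2^n/\log n)$.\\
We also find how this number depends on the length of positive bodies, outside
a window of bounded width, and what it becomes when each clause may use a fixed
number, at least two, of cardinality constraints.
\end{abstract}

\section{Introduction}\label{intro}

The size of logic programs has been studied from several directions.
Cholewi\'nski and Truszczy\'nski \cite{ct99} found the largest number of stable
models of a program with a given number of clauses. Janhunen \cite{ja06} showed
that restricting the number of positive body atoms gives a hierarchy with
respect to modular translations. Lifschitz and Razborov \cite{lr06}, and later
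Shen and Zhao \cite{sz14}, compared the succinctness of programs and of
propositional formulas. These works compare programs through their stable
models. A finer invariant of a program $P$ is its Gelfond-Lifschitz operator
$\GL_P$ \cite{gl88}, which determines the well-founded model as well. The
fixpoint completion of Dung and Kanchanasut \cite{dk89} removes all positive
body atoms without changing this operator, see \cite{hi04}. Marek and Remmel
\cite[Proposition 4.5]{mr09} proved that {\em every} lower-half continuous
antimonotone operator is $\GL_P$ for a purely negative program $P$. One clause
is needed for each minimal support of a proof scheme for each atom, that is,
for each disjunct of their reduced defining equations. They also characterized
the operators for which all these equations are finite.

Thus positive body atoms produce no new operators. In this paper we ask how much
shorter they can make the program. Suppose that there are $n$ atoms, so that
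continuity is automatic, and put $N=\binom{n}{\lo}=\Theta(2^n/\sqrt n)$. By
Sperner's theorem the representation of \cite{mr09} needs at most $nN$ clauses.
There are at least $2^{nN}$ antimonotone operators and only $n4^n$ clauses, so
Shannon's counting argument \cite{sh49} shows that almost all operators need
$\Omega(N)$ clauses. We know of no earlier improvement of either bound. We shall
see that the upper bound is asymptotically correct in the worst case, and that
neither bound is correct for a typical operator.

The closest earlier problem is that of the shortest disjunctive normal form of a
random Boolean function, see Pippenger \cite{pi03} and the references there. We
take from that subject the general plan of bounding the size of useful terms by
a first moment computation and of building a cover in rounds. In our problem the
available terms are themselves random, since a clause may refer to the values
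of other atoms. Kahn and Bazin \cite{kb18} study Horn implications valid in a
random family of sets, but they count all implications with minimal premises
rather than a smallest sufficient set. For the structure of random monotone
functions we rely on Korshunov \cite{ko81} and Sapozhenko \cite{sa89}, in the
quantitative form due to Jenssen, Malekshahian and Park \cite{jmp1,jmp2}.

\subsection{Contributions of the paper}

All our results concern programs which have exactly the prescribed operator and
use no auxiliary atoms. The main ones are the following.
\begin{enumerate}
\item For large $n$, some antimonotone operator needs at least $(n-9\ln n)N$
clauses. So the representation of Marek and Remmel is asymptotically optimal in
the worst case, including the leading constant (Proposition \ref{p.worst}).
\item For almost all antimonotone operators the least number of clauses is
$\Theta(2^n/\log n)$. This is smaller than the number of disjuncts in the
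reduced defining equations by a factor of order $\sqrt n\log n$
(Proposition \ref{p.main}).
\item Suppose that positive bodies have at most $\beta$ atoms, and let
$\tau=\log_2n-2\log_2\log_2n$. For almost all antimonotone operators the least
number of clauses is $(\frac12+o(1))nN$ when $\beta\le\tau-2$, and is
$\Theta\bigl(nN/(\min(\beta,\sqrt n)\log n)\bigr)$ when $\beta\ge\tau+8$
(Proposition \ref{p.main}).
\end{enumerate}
We also obtain a trade-off between the number of clauses and the length of proof
schemes, for a range of lengths (Proposition \ref{p.length}), and we treat
clauses with a fixed number of cardinality constraints (Proposition \ref{p.cc}).

\section{Preliminaries}\label{prelim}

Let $\at$ be a set of $n$ atoms. We write a clause as
\[
p\lar B,\neg V,
\]
where $p\in\at$ is the {\em head}, $B\subseteq\at$ is the {\em positive body}
and $V\subseteq\at$ is the {\em negative body}. As in \cite{mr09}, these parts
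may overlap. A (normal) program is a set of clauses. It is {\em purely negative}
if all its positive bodies are empty. It is {\em tight} if the atoms can be
ordered so that in each clause the atoms of the positive body precede the head.
For $M\subseteq\at$, the reduct $P_M$ consists of the Horn clauses $p\lar B$
obtained from those clauses of $P$ for which $V\cap M=\emptyset$, and $\GL_P(M)$
is the least model of $P_M$.

A {\em $P$-proof scheme} is a nonempty finite sequence of clauses of $P$ in
which every atom of a positive body is the head of an earlier clause. Its {\em
length} is the number of its terms, its {\em conclusion} is the last head, and
its {\em support} is the union of the negative bodies.

\begin{proposition}[{\cite[Proposition 4.3]{mr09}}]\label{p.gl}
An atom $p$ belongs to $\GL_P(M)$ if and only if it is the conclusion of a
$P$-proof scheme whose support is disjoint from $M$.
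\end{proposition}

Let $f$ be an antimonotone operator on the subsets of $\at$. We say that $P$
{\em represents} $f$ if $\GL_P=f$. It is convenient to use the set of absent
atoms as the argument, so we always write
\[
g(U)=f(\at\setminus U),\qquad
h_p(U)=\begin{cases}1&\mbox{if }p\in g(U),\\0&\mbox{otherwise.}\end{cases}
\]
To choose $f$ is the same as to choose $n$ arbitrary monotone Boolean functions
$h_p$. The inclusion-minimal sets $U$ with $p\in g(U)$ are the {\em minimal
supports} of $p$. By Proposition \ref{p.gl}, they are the minimal supports of
proof schemes for $p$ in any program that represents $f$. The {\em reduced
defining equation} for $p$ is $p\Leftrightarrow\bigvee_U\neg U$, where $U$ ranges
over these sets.

For an integer $\beta\ge0$, let $c_\beta(f)$ be the least number of clauses in a
program over $\at$ that represents $f$ and whose positive bodies have at most
$\beta$ atoms. Let $c(f)=c_n(f)$ be the same minimum with no restriction on
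bodies.

The {\em layer} $\cL_k$ is the family of $k$-element subsets of $\at$. We call
$k$ {\em central} if $k\in\{\lo,\hi\}$, and then $|\cL_k|=N$. We put
\[
\tau=\log_2n-2\log_2\log_2n .
\]
Throughout, $n$ is sufficiently large, and implied constants are absolute unless
we say otherwise. A property holds for {\em almost all} operators if the
fraction of antimonotone operators that have it tends to $1$ as $n\to\infty$.

\section{Minimal supports and the worst case}\label{worst}

We first restate representation as a covering problem. A clause
$p\lar B,\neg V$ is {\em sound} for $f$ if, for every $U$, the conditions
$V\subseteq U$ and $B\subseteq g(U)$ imply $p\in g(U)$. The clause {\em covers}
$U$ if $p\notin B$, $V\subseteq U$ and $B\subseteq g(U)$.

\begin{proposition}\label{p.cover}
Let $f$ be an antimonotone operator and let $P$ be a program.
\begin{enumerate}
\item[$(a)$] If $P$ represents $f$, then all its clauses are sound, and whenever
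$p\in g(U)$, some clause of $P$ with head $p$ covers $U$.
\item[$(b)$] Suppose that $P$ is tight, that all its clauses are sound, and that
each minimal support of each atom $p$ is covered by a clause of $P$ with head
$p$. Then $P$ represents $f$.
\end{enumerate}
\end{proposition}
Proof: All clauses of $P$ are sound if and only if $g(U)$ is a model of
$P_{\at\setminus U}$ for every $U$. This gives the first claim of $(a)$. For the
second, take a shortest proof scheme with conclusion $p$ and support contained
in $U$. The heads of its earlier clauses differ from $p$ and lie in $g(U)$. So
its last clause covers $U$.

In $(b)$, soundness gives $\GL_P(\at\setminus U)\subseteq g(U)$. We prove the
other inclusion by induction along the order of the atoms. If $p\in g(U)$, then
$U$ contains a minimal support $U_0$ of $p$, which is covered by a clause
$p\lar B,\neg V$. We have $V\subseteq U$ and
$B\subseteq g(U_0)\subseteq g(U)$. By induction
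$B\subseteq\GL_P(\at\setminus U)$, and hence $p\in\GL_P(\at\setminus U)$.
$\hfill\Box$

\medskip
A sound purely negative clause with head $p$ covers a minimal support $U$ of $p$
only if it is $p\lar\neg U$. Hence $c_0(f)$ is the number of pairs $(p,U)$ in
which $U$ is a minimal support of $p$. By Sperner's theorem,
\begin{equation}\label{e.sperner}
c(f)\le c_0(f)\le nN .
\end{equation}
Having many minimal supports does not by itself force a long program.

\begin{example}
{\rm
Let $g(U)=\at$ if $|U|\ge\lo$, and $g(U)=\emptyset$ otherwise. Then $c_0(f)=nN$.
Now fix an atom $q$. The clauses $q\lar\neg U$ for $U\in\cL_{\lo}$, together
with $p\lar q$ for $p\neq q$, also represent $f$. Thus $c(f)\le N+n-1$.
$\hfill\Box$
}
\end{example}

A sparse set of changes to this example makes positive bodies almost useless.

\begin{proposition}\label{p.worst}
For all large $n$,
\[
(n-9\ln n)N\ \le\ \max_f c(f)\ \le\ nN,
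\]
where $f$ ranges over the antimonotone operators on $n$ atoms.
\end{proposition}
Proof: The upper bound is (\ref{e.sperner}). Let $k=\lo$ and
$\theta=16\ln n/n^2$. Colour the sets of $\cL_{k+1}$ independently. Each set
receives each colour $p\in\at$ with probability $\theta$, and stays uncoloured
with probability $1-n\theta$. Put $g(U)=\emptyset$ if $|U|<k$. If $|U|\ge k$, let
$g(U)$ consist of the atoms $p$ such that no set of colour $p$ contains $U$.
Then $g$ is monotone, and $g(W)=\at\setminus\{p\}$ for every set $W$ of colour
$p$.

Call a pair $(p,U)\in\at\times\cL_k$ {\em forced} if $p\in g(U)$ and every
$(k-1)$-element subset of $U$ is contained in a set of colour $p$. A set of size
$k-1$ has $\binom{n-k+1}{2}\ge n^2/8$ supersets in $\cL_{k+1}$. So a given pair
fails to be forced with probability at most
\[
(n-k)\theta+k(1-\theta)^{n^2/8}\le\frac{9\ln n}{n}.
\]
Fix a colouring with at least $(n-9\ln n)N$ forced pairs.

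Let $P$ represent the corresponding operator, and let $(p,U)$ be forced. Some
clause $p\lar B,\neg V$ of $P$ covers $U$. If $V\ne U$, then $V$ is contained in
a set $W$ of colour $p$. But $B\subseteq\at\setminus\{p\}=g(W)$, so the clause is
not sound, a contradiction. Thus $V=U$, and different forced pairs require
different clauses. $\hfill\Box$

\medskip
This bound carries over to the infinite programs of \cite{mr09}. Take hardest
operators $f_n$ on disjoint sets $\at_n$ of $n$ atoms, and let
$f(M)=\bigcup_nf_n(M\cap\at_n)$. Each atom has finitely many minimal supports, so
$f$ is the operator of a finite support program in the sense of \cite{mr09}.
Every $P$ with $\GL_P=f$ has at least $c(f_n)$ clauses with heads in $\at_n$.
Indeed, for $M\subseteq\at_n$ the set $F=f(M)\setminus\at_n$ does not depend on
$M$. Keep the clauses with head in $\at_n$ and positive body contained in
$\at_n\cup F$, and erase from them the atoms outside $\at_n$. The new clauses are
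sound for $f_n$, and each $P$-proof scheme with conclusion in $\at_n$ and support
disjoint from $M$ restricts to a scheme of the new program. So the new program
represents $f_n$.

\section{Programs for almost all operators}\label{typical}

In this section $f$ is a uniformly random antimonotone operator. We first reduce
its description to independent coins on a central layer. We then prove lower
bounds on $c_\beta(f)$, and finally construct programs that match them.

\subsection{The structure of a random operator}

Let $h$ be a monotone Boolean function on the subsets of $\at$. A set $U$ is {\em
true} or {\em false} according to the value of $h(U)$. It is {\em free} if all
its proper subsets are false and all its proper supersets are true. For central
$k$, we say that $h$ is {\em $k$-regular} if all but at most $2^{-n/90}N$ sets of
$\cL_k$ are free. This depends only on the values of $h$ outside $\cL_k$.

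That a typical monotone function has this shape goes back to \cite{ko81,sa89}.
We need it for $n$ functions at once, so we derive it, with an error bound, by a
standard argument from the results below. For $\cA\subseteq\cL_{i-1}$, let
$\partial\cA$ be the family of sets in $\cL_i$ that contain a member of $\cA$,
and let
$\overline{\cA}=\{V\in\cL_{i-1}:\partial\{V\}\subseteq\partial\cA\}$. Thus
$\partial\overline{\cA}=\partial\cA$. Join two sets of $\cL_{i-1}$ if their union
lies in $\cL_i$, and call a nonempty family {\em linked} if it is connected in
this graph.

\begin{proposition}[\cite{jmp1,jmp2}]\label{p.jmp}
Let $i$ be central and let $\cA$ range over subfamilies of $\cL_{i-1}$.
\begin{enumerate}
\item[$(a)$] All but a fraction $o(N^{-1/2})$ of the antichains of subsets of
$\at$ contain only sets whose sizes are between $\lo-1$ and $\hi+1$.
\item[$(b)$] If $|\cA|\le n^4$, then $|\partial\cA|\ge n|\cA|/50$. If $i=\lo$ or
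$|\cA|\le N/2$, then $|\partial\cA|\ge(1+1/n)|\cA|$.
\item[$(c)$] A given set belongs to at most $(en^2)^{r-1}$ linked families of size
$r$.
\item[$(d)$] Let $D=n-i+1$ and $z-a\ge\max(z/(n+1),n)$. The number of linked
families with $|\overline{\cA}|=a$ and $|\partial\cA|=z$ is at most
$N2^z\exp(-(z-a)\ln^2D/(6D))$.
\end{enumerate}
\end{proposition}
Parts $(a)$, $(b)$ and $(c)$ are Theorem 1.6 (with $\lambda=1$), Proposition 2.4
and Lemma 2.1 of \cite{jmp1}. Part $(d)$ is Lemma 1.2 of \cite{jmp2}, with
$\lambda=\delta=1$, $\delta'=1/3$ and $\delta''=1/2$, applied to the inclusion
graph between $\cL_{i-1}$ and $\cL_i$. Its hypotheses hold because this graph is
biregular with degrees $D\ge i$, and any $r\ge1$ neighbours of a set in $\cL_i$
together have $1+r(D-1)$ neighbours.

\begin{proposition}\label{p.regular}
With probability $1-o(1/n)$, a uniformly random monotone Boolean function is
$k$-regular for some central $k$.
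\end{proposition}
Proof: Let $i$ be central. Call $\cA\subseteq\cL_{i-1}$ {\em admissible} if
$i=\lo$ or $|\overline{\cA}|\le N/2$, and give it the weight
$e^{|\cA|/n^2}2^{-|\partial\cA|}$. By parts $(b)$ and $(c)$ of Proposition
\ref{p.jmp}, the linked families of size at most $n^4$ have total weight
$O(2^{-n/50}N)$. For a larger linked admissible family put
$a=|\overline{\cA}|>n^4$ and $z=|\partial\cA|$. Then $z\ge(1+1/n)a$ by $(b)$. So
by $(d)$, the families with given $a$ and $z$ have total weight at most
$Ne^{-a/n^2}\le Ne^{-n^2}$. There are at most $N^2$ pairs $(a,z)$. Hence all
linked admissible families together weigh at most $2^{-n/60}N$.

The components of an admissible family are admissible, and its weight is the
product of theirs. Thus all admissible families together weigh at most
$\exp(2^{-n/60}N)$. For $\eta\ge2^{-n/70}$ it follows that
\begin{equation}\label{e.tail}
\sum_{\cA\ \mathrm{admissible},\ |\cA|>\eta N}2^{-|\partial\cA|}
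\le\exp\Bigl(-\frac{\eta N}{2n^2}\Bigr).
\end{equation}

Now prescribe all values below $\cL_i$, and let $\cA$ be the prescribed family of
true sets in $\cL_{i-1}$. A random monotone function $h$ obeys the prescription
with probability at most $2^{-|\partial\cA|}$. Indeed, from such an $h$ and any
subfamily of $\partial\cA$ we get a monotone function by making false that
subfamily and all sets below $\cL_i$. This map is injective, since $h$ is true on
$\partial\cA$.

Let $m=\lo$, and let $\cA_j$ be the family of true sets of $h$ in $\cL_j$. Apply
$(a)$ to the antichain of minimal true sets. With probability $1-o(1/n)$ all sets
of size below $m-1$ are false. The last paragraph and (\ref{e.tail}), with $i=m$,
then show that with probability $1-o(1/n)$,
\begin{equation}\label{e.low}
|\cA_{m-1}|\le2^{-n/70}N.
\end{equation}
For odd $n$ we repeat the argument with $i=m+1$ and $\eta=2^{-n/80}$. Summing
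over the at most $\exp(n2^{-n/70}N)$ families $\cA_{m-1}$ allowed by
(\ref{e.low}), we find that with probability $1-o(1/n)$,
\begin{equation}\label{e.mid}
|\overline{\cA_m}|\le N/2\quad\mbox{implies}\quad|\cA_m|\le2^{-n/80}N.
\end{equation}
The same statements hold for the dual function $h^*(U)=1-h(\at\setminus U)$ and
its families $\cA_j^*$.

Let $n$ be odd. By monotonicity, each set of $\cA_m$ meets each set of $\cA_m^*$.
A set of size $m$ meets all members of a family $\cA\subseteq\cL_m$ exactly when
its complement is outside $\partial\cA$. Using this twice, we see that each set
of $\overline{\cA_m}$ meets each set of $\overline{\cA_m^*}$. The inclusion graph
between $\cL_m$ and $\cL_{m+1}$ is regular, so
$|\overline{\cA_m^*}|\le N-|\partial\overline{\cA_m}|\le N-|\overline{\cA_m}|$.
Thus the premise of (\ref{e.mid}) holds for $h$ or for $h^*$. Put $k=m+1$ in the
first case and $k=m$ in the second. For even $n$ put $k=m$.

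In every case $h$ has at most $2^{-n/80}N$ true sets in $\cL_{k-1}$, and at most
$2^{-n/80}N$ false sets in $\cL_{k+1}$. A set of $\cL_k$ that is not free is
comparable with one of these. There are therefore at most
$2n2^{-n/80}N\le2^{-n/90}N$ such sets. $\hfill\Box$

\medskip
A {\em frame} specifies, for every atom $p$, a central number $k_p$ and the
values of $h_p$ outside $\cL_{k_p}$, in such a way that $h_p$ is $k_p$-regular.
Given a frame, the values $h_p(U)$, for $U\in\cL_{k_p}$ free for $h_p$, are
independent fair coins, and all other values are fixed. From now on we condition
on a frame. An event holds {\em with high probability} if its conditional
probability tends to $1$ uniformly over frames.

Such an event holds for almost all operators. Indeed, by Proposition
\ref{p.regular} almost every operator agrees with some frame, so it is enough to
see that the probabilities of all frames add up to at most $2$. For even $n$ the
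frames are disjoint events. For $n=2m+1$, an $(m+1)$-regular function has at most
$2^{-n/90}N$ true sets in $\cL_m$. Given $m$-regularity this has probability
$e^{-\Omega(N)}$. So the sum is at most $(1+e^{-\Omega(N)})^n\le2$.

For central $k$ put $T_k=\{p:k_p=k\}$. Call $U\in\cL_k$ {\em ordinary} if
\begin{enumerate}
\item[(i)] $U$ is free for $h_p$ for every $p\in T_k$, and
\item[(ii)] for every $q\notin T_k$, we have $q\in g(U)$ if and only if $k>k_q$.
\end{enumerate}
This property is determined by the frame. Condition (ii) holds for $q$ as soon
as $U$ is comparable with a set of $\cL_{k_q}$ that is free for $h_q$. Hence
at most $n^22^{-n/90}N\le2^{-n/100}N$ sets of $\cL_k$ are not ordinary.

\begin{proposition}\label{p.count}
With high probability, every atom $p$ has $(\frac12+o(1))N$ minimal supports, and
all but at most $N/n$ of them are free sets of $\cL_{k_p}$.
\end{proposition}
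Proof: Let $k=k_p$; in this proof, free sets are those of $\cL_k$. The true free
sets are minimal supports. By the Chernoff bound there are $(\frac12+o(1))N$ of
them, with probability $1-o(1/n)$. The minimal supports that are incomparable
with all free sets form an antichain together with the free sets. By Sperner's
theorem there are at most $2^{-n/90}N$ of them.

Any other minimal support properly contains a free set. So it has size $k+1$ and
all its $k$-element subsets are false. At most $n2^{-n/90}N$ sets of $\cL_{k+1}$
have a $k$-element subset that is not free. Each of the others is a minimal
support with probability $2^{-k-1}$. Markov's inequality and a union bound over
$p$ finish the proof. $\hfill\Box$

\subsection{Lower bounds}

The first lower bound rests on two observations. There are few short positive
bodies, so few sound clauses with such bodies cover many sets. A positive body
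much longer than $\sqrt n$ selects mostly sets $U$ for which $g(U)$ is larger
than average, and so it does little to cover the remaining sets.

We use the following notation. Fix $p\in T_k$ and put $R=T_k\setminus\{p\}$. For
$B\subseteq R$ and $V\subseteq\at$, the {\em box} of $(B,V)$ is the family of
ordinary $U\in\cL_k$ with $V\subseteq U$ and $B\subseteq g(U)$. The box is {\em
clean} if $p\in g(U)$ for all its members. Suppose that a sound clause
$p\lar B,\neg V$ covers some ordinary set of $\cL_k$. By (ii), the atoms of
$B\setminus T_k$ then lie in $g(U)$ for all ordinary $U\in\cL_k$. So the ordinary
sets of $\cL_k$ covered by the clause form the box of $(B\cap R,V)$, and this box
is clean.

\begin{proposition}\label{p.lower}
With high probability, for all $\beta\ge1$,
\[
c_\beta(f)\ge\frac{nN}{192\min(\beta,\sqrt n)\ln n}.
\]
\end{proposition}
Proof: We may assume $\beta\le n$. Choose $k$ with $|T_k|\ge n/2$ and fix
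$p\in T_k$. Put $\gamma=\min(\beta,\sqrt n)$ and $s=16\gamma\ln n$. Call an
ordinary set $U\in\cL_k$ {\em light} if $|g(U)\cap R|\le|R|/2$.

Fix $(B,V)$ with $|B|=b\le\beta$, and reveal the coins of the atoms in $B$. This
determines the box; let it have $t$ members. They are light independently, with a
common probability $\rho$. For a member to be light, the sum of the other $|R|-b$
coins must be at least $b/2$ below its mean. So $\rho\le e^{-b^2/(2n)}$ by
Hoeffding's inequality. The coins of $p$ are independent of all this. Therefore
the probability that the box is clean and has exactly $r$ light members is
\[
2^{-t}\binom tr\rho^r(1-\rho)^{t-r}\le\theta_b^{\,r},\qquad\mbox{where }
\theta_b=\min\bigl(1/2,\ e^{-b^2/(2n)}\bigr).
\]
We have $\theta_b^{\,\gamma}\le e^{-\max(b,1)/2}$. For $b\le\gamma$ this follows
from the first term of the minimum. For $b>\gamma$ we have $\gamma=\sqrt n$, and
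it follows from the second term. Hence
\[
\sum_{r>s}r\theta_b^{\,r}\le\theta_b^{\,s/2}\sum_{r\ge1}r2^{-r/2}
\le9n^{-4\max(b,1)} .
\]
Let $Z$ be the number of light sets that lie in some clean box with
$|B|\le\beta$ and more than $s$ light members. Summing over all $V$ and $B$, we
get
\[
\E Z\le9\cdot2^n\sum_{b\ge0}n^{b-4\max(b,1)}\le18\cdot2^n/n^3 .
\]
So $Z\le N/20$ with probability $1-O(n^{-5/2})$. Moreover, each ordinary set is
light and has $p\in g(U)$ with probability at least $1/4$, independently of the
other sets. So there are at least $0.24N$ such sets, with probability
$1-e^{-\Omega(N)}$. With high probability both statements hold for all $p\in T_k$
and all $\beta\le n$.

Then for each $p\in T_k$ there are at least $N/6$ light sets $U$ with $p\in g(U)$
that are not counted in $Z$. By Proposition \ref{p.cover}$(a)$, all of them are
covered by sound clauses with head $p$. A clause with at most $\beta$ positive
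atoms covers at most $s$ of them. Thus $c_\beta(f)\ge(n/2)\cdot N/(6s)$.
$\hfill\Box$

\medskip
Very short positive bodies save asymptotically nothing.

\begin{proposition}\label{p.short}
With high probability, $c_\beta(f)\ge(\frac12-o(1))nN$ for all
$\beta\le\tau-2$.
\end{proposition}
Proof: It is enough to take $\beta=\lfloor\tau-2\rfloor$. Fix any atom $p$ and
let $k=k_p$. Consider the pairs $(B,V)$ such that $B\subseteq R$, $|B|\le\beta$,
$|V|=k-1$, and all supersets of $V$ in $\cL_k$ are ordinary. There are at least
$n/2$ such supersets. So the box of such a pair is clean with probability at most
\[
(1-2^{-\beta-1})^{n/2}\le\exp(-n2^{-\beta-2})\le\exp(-\log_2^2n).
\]
There are at most $N(n+1)^\beta\le N\exp(0.7\log_2^2n)$ pairs. By Markov's
inequality, with probability $1-o(1/n)$ at most $N/n^2$ of them have clean boxes.

Suppose that an ordinary $U\in\cL_k$ is covered by a sound clause
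$p\lar B,\neg V$ with $|B|\le\beta$ and $V\ne U$. Choose $V'$ of size $k-1$ with
$V\subseteq V'\subset U$. The box of $(B\cap R,V')$ is clean. So either this is
one of the at most $N/n^2$ pairs above, or $V'$ has a superset in $\cL_k$ that is
not ordinary. This leaves at most $n(N/n^2+n2^{-n/100}N)=o(N)$ possibilities for
$U$. Every other ordinary $U$ with $p\in g(U)$ needs a clause with head $p$ and
negative body $U$. By Proposition \ref{p.count} there are $(\frac12-o(1))N$ such
sets. $\hfill\Box$

\subsection{A covering property of random labels}

For the upper bound we regard the atoms already defined as random labels on the
sets of a layer. The next proposition uses such labels to cover a constant part
of an {\em arbitrary} family. This will allow us to iterate it with fresh atoms.

Let $k$ be central, let $A$ be a set of atoms, and give every $U\in\cL_k$ an
independent, uniformly random label $\ell(U)\subseteq A$. Put
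\[
[B,V]=\{U\in\cL_k:V\subseteq U,\ B\subseteq\ell(U)\}.
\]
We call $[B,V]$ a {\em $\gamma$-cell} if either $B=\emptyset$ and $|V|=k$, or
$B\subseteq A$, $1\le|B|\le\gamma$ and $k-2\sqrt n\le|V|\le k$.

\begin{proposition}\label{p.round}
There is an absolute constant $C$ with the following property. Let $w$ and
$\gamma$ be integers with $n^{1/6}\le w\le\sqrt n$ and $\tau+8\le\gamma\le w$,
and let $|A|=w^2$. Let $Y\subseteq\cL_k$ be a fixed family of $uN$ sets. With
probability at least $1-2^{-n/2}$, there are at most $C\sqrt u\,N/(\gamma\ln n)$
nonempty $\gamma$-cells, all contained in $Y$, whose union has at least $|Y|/25$
members.
\end{proposition}
Proof: Put $H=\lfloor\gamma\ln n/250\rfloor$. We show that $10\sqrt u\,N/H$ cells
suffice. If $u\le H^{-2}$, we take the cells $[\emptyset,U]=\{U\}$ for $U\in Y$.
So assume that $u>H^{-2}$.

\smallskip\noindent
{\bf Step} 1: the parameters. We have $H\le\gamma^2$. Since $\gamma\ge\tau+8$, we
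also have $2^\gamma H\ge(\frac{256}{250}\ln2-o(1))n$. Thus
\[
n-k+1\le2^\gamma H\le4^{\sqrt n}.
\]
A set of size $k-j$ has $t_j=\binom{n-k+j}{j}$ supersets in $\cL_k$. These numbers
increase with $j$. Let $j\ge1$ be largest with $t_j\le2^\gamma H$, and put
$t=t_j$. Since $t_i\ge2^i$ for $i\le n-k$, we have $j\le2\sqrt n$. Since
$t_{j+1}\le t_1t_j\le t^2$, we have $t^2>2^\gamma H$. Define
\[
b=\lfloor\log_2(t/H)\rfloor,\qquad\alpha=2^{-b},\qquad s=\lceil H\sqrt u\,\rceil.
\]
Then
\[
\gamma/3\le b\le\gamma,\qquad H\le t\alpha<2H,\qquad2\le s\le H\le9b^2 .
\]
In particular $b$ tends to infinity with $n$, and $H^32^{-b/2}=o(1)$.

\smallskip\noindent
{\bf Step} 2: cutting $Y$ into pieces. For $V\in\cL_{k-j}$ let $S(V)$ be the
family of its $t$ supersets in $\cL_k$. By averaging, every subfamily of $\cL_k$
with at least $uN/2$ members has at least $ut/2$ members in some $S(V)$. We remove
such intersections from $Y$ one after another, as long as at least half of $Y$
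remains. This gives disjoint {\em pieces} $Y_V\subseteq Y\cap S(V)$, for distinct
sets $V$. Each piece has at least $ut/2$ members, and together they have at least
$|Y|/2$.

\smallskip\noindent
{\bf Step} 3: two moments in one piece. Fix a piece $Y_V$ and let $y$ be its size.
Then $y\ge ut/2\ge2^b/(2H)\ge s$. Fix $b$ disjoint subsets of $A$ of size $w$. Let
$\cB$ consist of the $w^b$ sets obtained by choosing one atom from each of them.
Call $B\in\cB$ {\em good} if $[B,V]$ is an $s$-element subfamily of $Y_V$.

Fix $U\in Y_V$, and let $X_U$ be the number of good $B$ with $U\in[B,V]$. A given
$B$ is counted with probability
\[
\pi=\binom{y-1}{s-1}\alpha^s(1-\alpha)^{t-s}
\ge\alpha\Bigl(\frac{y\alpha}{s}\Bigr)^{s-1}e^{-4H}
\ge\alpha\Bigl(\frac u2\Bigr)^{H\sqrt u}e^{-4H}\ge2^{-b}e^{-6H}.
\]
The last step uses $\sqrt u\ln(2/u)\le2$. Now $6H\le0.072\,b\ln n$, while
$w^{b/2}\ge n^{b/12}$. Therefore
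\begin{equation}\label{e.pi}
\pi\ge2^bw^{-b/2},
\end{equation}
and $\mu=\E X_U=w^b\pi$ is at least $1$. We claim that
\begin{equation}\label{e.second}
\E X_U^2\le4\mu^2 .
\end{equation}

Fix $B\in\cB$ and an $s$-element family $K$ with $U\in K\subseteq Y_V$, and
condition on $[B,V]=K$. The labels remain independent. Let $B'\in\cB$ have
$i=|B\cap B'|\le b/2$. A member of $K$ lies in $[B',V]$ with probability
$2^i\alpha$. A member of $S(V)\setminus K$ does so with probability
$\alpha'=\alpha(1-2^i\alpha)/(1-\alpha)$, and
$\alpha-2^i\alpha^2\le\alpha'\le\alpha$. So for every $s$-element family $K'$ with
$U\in K'\subseteq Y_V$, the conditional probability that $[B',V]=K'$ is at most
\[
2^{i|K\cap K'|}\,\alpha^s(1-\alpha')^{t-s}.
\]
Here
\[
\Bigl(\frac{1-\alpha'}{1-\alpha}\Bigr)^{t-s}\le(1+2^{i+1}\alpha^2)^t
\le\exp(4H2^{-b/2})=1+o(1).
\]
If $K'$ is chosen uniformly, any $r$ given members of $Y_V\setminus\{U\}$ all lie
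in $K'$ with probability at most $(s/y)^r$. Expanding the product over the members
of $K\setminus\{U\}$, we see that the average of $2^{i|K\cap K'|}$ is at most
\[
2^i(1+2^is/y)^{s-1}\le2^i\exp(2H^32^{-b/2})=(1+o(1))2^i .
\]
Hence $B'$ is counted in $X_U$ with conditional probability at most
$(1+o(1))2^i\pi$.

The average of $2^{|B\cap B'|}$ over all $B'\in\cB$ is $(1+1/w)^b\le e$, because
$b\le w$. The fraction of sets $B'$ with $|B\cap B'|>b/2$ is at most
$2^bw^{-b/2}$, which is at most $\pi$ by (\ref{e.pi}). So the conditional
expectation of $X_U$ is at most $(e+1+o(1))\mu\le4\mu$. Summing over $B$ and $K$
gives (\ref{e.second}).

\smallskip\noindent
{\bf Step} 4: choosing the cells. Select each good $B$ independently with
probability $1/\mu$. The number of selected $B$ with $U\in[B,V]$ has mean $1$, and
by (\ref{e.second}) its second moment is at most $5$. By the Cauchy-Schwarz
inequality it is positive with probability at least $1/5$. The expected number of
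selected sets $B$ is $y/s$. Define
\[
\Pi_V=\max_{\mathcal F}\Bigl(\Bigl|\bigcup_{B\in\mathcal F}[B,V]\Bigr|
-\frac{s|\mathcal F|}{10}\Bigr),
\]
where $\mathcal F$ ranges over all families of good sets. Then $0\le\Pi_V\le y$,
and the random selection shows that $\E\Pi_V\ge y/5-y/10=y/10$.

Let $\Pi$ be the sum of the $\Pi_V$ over all pieces, so that $\E\Pi\ge|Y|/20$. The
variable $\Pi_V$ depends only on the labels in $S(V)$, and $S(V)$ meets at most
$t\binom kj$ of the families $S(V')$. Hence the variance of $\Pi$ is at most
$|Y|\,t^2\binom kj=|Y|\,2^{o(n)}$. Since $|Y|\ge N/n^2$, Chebyshev's inequality
gives $\Pi\ge|Y|/25$ with probability at least $1-2^{-n/2}$. In that event the
cells of the maximizing families have a union of at least $|Y|/25$ sets. Their
number is at most $10|Y|/s\le10\sqrt u\,N/H$, because $\Pi\ge0$. $\hfill\Box$

\subsection{The number of clauses of a typical operator}

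\begin{proposition}\label{p.upper}
With high probability, for every $\beta\ge\tau+8$, the operator $f$ is represented
by a tight program with positive bodies of size at most $\beta$ and with
$O\bigl(nN/(\min(\beta,\sqrt n)\ln n)\bigr)$ clauses.
\end{proposition}
Proof: We may assume $\beta\le n$, and we treat each central $k$ separately. Put
$\ell(U)=g(U)\cap T_k$ for ordinary $U\in\cL_k$. For the other $U\in\cL_k$ choose
$\ell(U)\subseteq T_k$ by tossing additional coins. Then all labels are
independent and uniform. Call $U\in\cL_k$ {\em safe} if every $U'\in\cL_k$ with
$|U\setminus U'|\le2\sqrt n$ is ordinary. At most
$(n+1)^{4\sqrt n}2^{-n/100}N\le N/n$ sets are not safe.

List $T_k$ as $p_1,p_2,\ldots$, and let $a_0=\lceil n^{2/5}\rceil$. Each of the
first $a_0$ atoms $p$ receives the clauses $p\lar\neg U$ for all its minimal
supports $U$. Now let $p=p_{a+1}$ with $a\ge a_0$. For
$1\le r\le\lceil25\ln n\rceil$ put
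\[
w_r=\Bigl\lfloor\frac{\sqrt a}{2r}\Bigr\rfloor,\qquad\gamma_r=\min(\beta,w_r).
\]
Then $n^{1/6}\le w_r\le\sqrt n$ and $\sum_rw_r^2\le a$. So we can fix disjoint sets
$A_r\subseteq\{p_1,\ldots,p_a\}$ with $|A_r|=w_r^2$.

Let $Y_1$ be the family of safe sets $U$ with $p\in g(U)$. In round $r$ we apply
Proposition \ref{p.round} to $Y_r$, with the labels $\ell(U)\cap A_r$ and the
parameters $w_r,\gamma_r$. We take the first suitable collection of cells in some
fixed order, and remove its union from $Y_r$ to obtain $Y_{r+1}$. The family $Y_r$
depends only on the coins of $p$ and of $A_1,\ldots,A_{r-1}$. It is therefore
independent of the labels used in round $r$, as the proposition requires. By a
union bound, with high probability all rounds succeed for all $p$ and $\beta$.

Then $|Y_r|\le(24/25)^{r-1}N$, and at most $N/n$ sets remain after the last round.
The number of cells chosen for $p$ is at most
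\begin{equation}\label{e.atom}
\frac{CN}{\ln n}\sum_{r\ge1}\Bigl(\frac{24}{25}\Bigr)^{(r-1)/2}
\Bigl(\frac1\beta+\frac{4r}{\sqrt a}\Bigr)
=O\Bigl(\frac N{\ln n}\Bigl(\frac1\beta+\frac1{\sqrt a}\Bigr)\Bigr).
\end{equation}
For each chosen cell $[B,V]$ we put the clause $p\lar B,\neg V$ into the program.
It covers all sets of the cell. For each minimal support $U$ of $p$ that lies in
no chosen cell we add $p\lar\neg U$. By Proposition \ref{p.count} this adds at
most $3N/n$ clauses. Summing over all atoms and both values of $k$, we get at most
\[
2a_0N+3N+O\Bigl(\frac N{\ln n}\Bigl(\frac n\beta+\sqrt n\Bigr)\Bigr)
\]
clauses, which is the required bound.

The program is tight and covers all minimal supports. By Proposition
\ref{p.cover}$(b)$ it remains to check soundness. This is clear for the purely
negative clauses. Let $p\lar B,\neg V$ come from a cell with $B\ne\emptyset$. The
cell contains a safe set and $|V|\ge k-2\sqrt n$, so all supersets of $V$ in
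$\cL_k$ are ordinary. Suppose that $V\subseteq W$ and $B\subseteq g(W)$.\\
{\bf Case} 1: $|W|<k$. Then $W$ is a proper subset of an ordinary set of $\cL_k$,
so $g(W)\cap T_k=\emptyset$. This is impossible, as
$\emptyset\ne B\subseteq T_k$.\\
{\bf Case} 2: $|W|=k$. Then $W\in[B,V]\subseteq Y_1$, so $p\in g(W)$.\\
{\bf Case} 3: $|W|>k$. Then $W$ properly contains an ordinary set of $\cL_k$, so
$p\in g(W)$. $\hfill\Box$

\medskip
We can now state the main result of the paper.

\begin{proposition}\label{p.main}
Almost all antimonotone operators $f$ on $n$ atoms have the following properties.
\begin{enumerate}
\item[$(a)$] For all $\beta$ with $0\le\beta\le\tau-2$, we have
$c_\beta(f)=(\frac12+o(1))nN$.
\item[$(b)$] For all $\beta\ge\tau+8$,
\[
c_\beta(f)=\Theta\Bigl(\frac{nN}{\min(\beta,\sqrt n)\log n}\Bigr).
\]
\item[$(c)$] We have $c(f)=\Theta(2^n/\log n)$, and this order is attained by a
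tight program.
\end{enumerate}
\end{proposition}
Proof: Part $(a)$ follows from Propositions \ref{p.count} and \ref{p.short}, since
$c_\beta(f)\le c_0(f)$. Part $(b)$ follows from Propositions \ref{p.lower} and
\ref{p.upper}. Part $(c)$ is the case $\beta=n$ of these two propositions, since
$\sqrt n\,N=\Theta(2^n)$. $\hfill\Box$

\medskip
Thus the number of clauses falls by a factor of order $\log^2n$ while $\beta$
crosses a window of bounded width around $\tau$. After that it is inversely
proportional to $\beta$, until $\beta$ reaches $\sqrt n$.

In a purely negative program every minimal support belongs to a proof scheme of
length one. Our bounds also show what longer proof schemes can save.

\begin{proposition}\label{p.length}
The following holds for almost all antimonotone operators $f$ and all integers
$\beta$ with $\tau+8\le\beta\le(n/\ln n)^{1/3}$. Consider the programs representing
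$f$ in which every minimal support of every atom $p$ is the support of a proof
scheme for $p$ of length at most $\beta+1$. The least number of clauses in such a
program is $\Theta(nN/(\beta\log n))$.
\end{proposition}
Proof: A clause with more than $\beta$ positive atoms occurs in no scheme of length
at most $\beta+1$. By Proposition \ref{p.gl}, deleting all such clauses leaves a
program that still represents $f$. So the lower bound follows from Proposition
\ref{p.lower}.

For the upper bound, repeat the proof of Proposition \ref{p.upper} with
$a_0=\lceil\max(n^{2/5},\beta^2)\rceil$, and use $a_0$ in place of $a$ when
choosing $w_r$ and $A_r$. We have $a_0=O(n/(\beta\ln n))$. So by (\ref{e.atom})
the program has $O(nN/(\beta\ln n))$ clauses. Let $U$ be a minimal support of $p$,
covered by the clause $p\lar B,\neg V$. Each $q\in B$ is among the first $a_0$
atoms, so it has a clause $q\lar\neg V_q$ with $V_q\subseteq U$. These clauses,
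followed by the covering clause, form a scheme of length at most $\beta+1$. Its
support is contained in $U$, and equals $U$ by minimality. $\hfill\Box$

\section{Extensions to $\cc$-programs}\label{extCC}

Marek and Remmel \cite[Section 5]{mr09} also consider {\em $\cc$-programs} with
clauses
\[
p\lar l_1X_1u_1,\ldots,l_dX_du_d .
\]
The cardinality constraint $lXu$ says that between $l$ and $u$ atoms of $X$ hold;
trivial bounds are not written. To compute $\CCGL_P(M)$, one deletes the clauses
with $|M\cap X_i|>u_i$ for some $i$, erases the upper bounds from the other
clauses, and takes the least model. The positive body of a normal clause is a
single constraint, and so is the negative body. With just two constraints per
clause, but of a more general form, the counting bound is attained up to a
constant factor.

We use the following theorem of Pikhurko \cite[Theorem 1.1]{pk24}, which is
trivial for $r=0$. For $0\le r<n$ there is a family
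$\mathcal T_r\subseteq\cL_r$ of at most $6.239\binom nr/(r+1)$ sets such that
every set of $\cL_{r+1}$ contains one of them. We use these families much as
Lupanov \cite{lu60} used a cover of the cube by spheres to construct formulas.

\begin{proposition}\label{p.cc}
Fix $d\ge2$, and consider $\cc$-programs over $\at$ with at most $d$ constraints
in each clause.
\begin{enumerate}
\item[$(a)$] Every antimonotone operator equals $\CCGL_P$ for such a program with
at most $13\cdot2^n$ clauses.
\item[$(b)$] For almost all antimonotone operators the least number of clauses is
$\Theta(2^n/\sqrt n)$. The constant in the lower bound depends on $d$.
\end{enumerate}
\end{proposition}
Proof: If $\emptyset$ is a minimal support of $p$, we use the single clause
$p\lar$. Otherwise, for each $r$ and each $V\in\mathcal T_r$, let $X$ be the set of
atoms $x\notin V$ such that $V\cup\{x\}$ is a minimal support of $p$. If
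$X\ne\emptyset$, we take the clause
\[
p\lar V0,\ X(|X|-1).
\]
This clause is kept for $M$ exactly when $M$ is disjoint from $V\cup\{x\}$ for
some $x\in X$. Every nonempty minimal support has this form, so $\CCGL_P=f$. Since
$\sum_r\binom nr/(r+1)\le2^{n+1}/(n+1)$, part $(a)$ follows.

By Proposition \ref{p.jmp}$(a)$, for almost all operators all minimal supports lie
in at most four layers near the middle. Each of these layers contributes $O(N/n)$
clauses per atom. This gives the upper bound in $(b)$. For the lower bound we may
assume that all bounds $l_i,u_i$ are at most $n+1$. There are then fewer than
$2^{2dn}$ clauses, and so at most $2^{nN/2}$ programs with at most $N/(4d)$
clauses. But there are at least $2^{nN}$ antimonotone operators. $\hfill\Box$

\section{Conclusions}\label{concl}

As a representation of an operator by normal clauses without auxiliary atoms, the
reduced defining equations are asymptotically optimal in the worst case. For
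almost all operators they are too long by a factor of order $\sqrt n\log n$. In
particular the Shannon effect fails for normal programs: a typical operator is
much easier to represent than the hardest one.

Several questions remain. We do not know whether $c(f)\log n/2^n$ converges in
probability, nor how $c_\beta(f)$ behaves for $\tau-2<\beta<\tau+8$. For
$\cc$-programs with a fixed number of constraints per clause, the worst case lies
between the orders $2^n/\sqrt n$ and $2^n$, and it would be interesting to know
whether it has the same order as the typical case.

\end{document}
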